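# When Can Any Sampler Be Dimension Independent? A Spectral Viewpoint

Claude

*Autonomous unpublished manuscript*

## Abstract

For a normal prior and a smooth convex negative log-likelihood, several analyses of Langevin algorithms replace the dimension by a trace of a matrix $H$ that dominates the Hessian. These results give sufficient conditions for particular algorithms. We ask for which $H$ *any* first-order sampler can be dimension independent, and what sampling costs for the remaining $H$.

We prove that the number of queries stays bounded exactly when $H$ is trace class. In particular, a bound on $\operatorname{tr}H^2$ is not enough, contrary to a theorem in the preprint of Freund, Ma and Zhang. The price of a large trace can nevertheless be very small. Whenever $\|H\|$ and $\operatorname{tr}H^3$ are of constant order, the optimal number of queries at constant accuracy is of order $\log(2+\operatorname{tr}H)+\log^2(2+\operatorname{tr}H^2)$.

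## 1 Introduction

A Bayesian model may have very many parameters while its data constrain only a few directions strongly. Freund, Ma and Zhang [9] express this through a matrix $H$ that bounds the Hessian of the negative log-likelihood. They integrate a normal prior exactly inside the Langevin algorithm, and state convergence times in terms of $\operatorname{tr}H$ and $\operatorname{tr}H^2$ rather than the dimension $d$.

Upper bounds of this kind do not say which features of $H$ make sampling hard. We therefore fix $H$, allow the algorithm to be arbitrary, and ask:

> *For which Hessian bounds $H$ is dimension independent sampling possible, and how fast must the cost grow when it is not?*

We measure cost by the number $N(H)$ of value and gradient queries needed for constant accuracy in total variation, with the posterior mode given for free.

The first half of the question has a complete answer. Along a fixed sequence of eigenvalues, $N(H)$ is bounded in $d$ **if and only if the eigenvalues are summable** (Corollary 1). For the second half, we prove that

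$$
1+N(H)\;\asymp\;\log(2+\operatorname{tr}H)+\log^2(2+\operatorname{tr}H^2) \tag{1}
$$

for every $H$ whose norm and $\operatorname{tr}H^3$ are of constant order (Corollary 2). For eigenvalues $\lambda_i=i^{-\alpha}$ this gives four regimes.

| Decay | $\alpha>1$ | $\alpha=1$ | $\frac12\le\alpha<1$ | $\frac13<\alpha<\frac12$ |
|---|---|---|---|---|
| $1+N(H)$ | $\Theta(1)$ | $\Theta(\log\log d)$ | $\Theta(\log d)$ | $\Theta(\log^2 d)$ |

The two terms of (1) have different origins. The first is the cost of an optimization problem. Many weakly constrained directions can together push one coordinate a distance of order $\sqrt{\operatorname{tr}H}$ from the mode, and the sampler has to find where it went. The second is the cost of a quadrature problem. The likelihood can have detectable structure on about $\log\operatorname{tr}H^2$ length scales, and each scale needs about that many gradients.

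Our algorithm treats the two problems separately. It first finds a center by gradient descent on a randomly shifted likelihood. It then alternates normal steps with gradient steps averaged by Gauss–Legendre quadrature. The analysis tracks errors in a seminorm weighted by $H$, which confines $\operatorname{tr}H$ and $\operatorname{tr}H^2$ to logarithms.

## 2 Preliminaries

### 2.1 The Problem Class

The smooth case of [9] concerns densities proportional to $\exp(-\beta^{-1}(f(w)+\frac m2|w|^2))$ on $\mathbb R^d$. Rescaling $w$ and $f$ reduces this to $\beta=m=1$ and replaces $H$ by $H/m$. Thus our target is

$$
p_*(w)\propto e^{-f(w)}\gamma(w),\qquad \gamma=\mathcal N(0,I).
$$

**Assumptions on function $f$**

- **A1.** $f\in C^2(\mathbb R^d)$ and $0\preceq\nabla^2f(w)\preceq H$ for all $w$.
- **A2.** $f(0)=0$ and $\nabla f(0)=0$.

Let $\mathcal F(H)$ be the class of functions satisfying both. Assumption A2 places the mode at the origin. It is the most favorable case, $U(0)=0$, of the bounds in [9]. Our upper bound does not need it.

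### 2.2 Query Complexity and Basic Tools

**Definition 1.** A query at $w$ returns $(f(w),\nabla f(w))$. Let $N(H)$ be the least $N$ for which some randomized adaptive algorithm, making at most $N$ queries, has output law within total variation distance $1/4$ of $p_*$ for every $f\in\mathcal F(H)$. The algorithm knows $H$, and its computation is unrestricted.

Note that $H_1\preceq H$ implies $N(H_1)\le N(H)$. Throughout, we put

$$
L=\|H\|_{\rm op},\qquad B=\sqrt{\operatorname{tr}H^2},\qquad |u|_*=\sqrt{L\,u^\top Hu},
$$

and $\Lambda\ge1$ is any number with $L\operatorname{tr}H^3\le\Lambda^4$.

For a random vector, $\|X\|=(\mathbb E|X|^2)^{1/2}$ and $\|X\|_*=(\mathbb E|X|_*^2)^{1/2}$. We write $\|\cdot\|_{S_p}$ for Schatten norms. Distances between random vectors mean distances between their laws. The letters $\xi,\zeta,\eta$ denote standard normal vectors, independent of everything else unless stated otherwise. The letters $c,C$ denote positive universal constants.

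**Proposition 1.** *Under A1, for all $w,w'$ there is a matrix $0\preceq M\preceq H$ with $\nabla f(w)-\nabla f(w')=M(w-w')$. Every matrix $0\preceq M\preceq H$ satisfies*

$$
|Mu|\le|u|_*\le\Lambda|u|,\qquad \|M\|_{S_4}\le\Lambda .
$$

*If $X$ has a $1$-strongly log-concave law, then*

$$
\|\nabla f(X)-\mathbb E\nabla f(X)\|\le B,\qquad \|\nabla f(X)-\mathbb E\nabla f(X)\|_*\le\Lambda^2 .
$$

*Proof.* Take $M$ to be the average Hessian along the segment. The matrix bounds follow from $M^2\preceq LM\preceq LH$, from $\|M\|_{S_p}\le\|H\|_{S_p}$, and from $L^4\le\operatorname{tr}H^4\le\Lambda^4$. For the last display, apply the Poincaré inequality to the coordinates of $\nabla f$ and of $(LH)^{1/2}\nabla f$. Then use $\operatorname{tr}M^2\le B^2$ and $\operatorname{tr}(MHM)\le\|M\|_{S_3}^2\|H\|_{S_3}\le\operatorname{tr}H^3$. ∎

We also use the standard synchronous coupling.

**Proposition 2.** *Let $F\in C^2$ be convex with bounded Hessian, and let $\nu\propto e^{-F}\gamma$. There is a stationary process $(Z_t,\zeta_t)_{t\in\mathbb R}$ with $Z_t\sim\nu$ and $\zeta_t\sim\gamma$, such that $\Delta_t=Z_t-\zeta_t$ solves $\dot\Delta_t=-\Delta_t-\nabla F(Z_t)$. Moreover,*

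$$
\|\Delta_0\|\le\|\nabla F(Z_0)\|,\qquad \|\Delta_0\|_*\le\|\nabla F(Z_0)\|_* .
$$

*Proof.* Run the Langevin diffusions of $\nu$ and $\gamma$ from time $-\infty$ with the same Brownian motion. This is well defined because both are exponentially contractive. Then $\Delta_0=-\int_0^\infty e^{-t}\nabla F(Z_{-t})\,dt$, and Minkowski's inequality gives the bounds. ∎

Finally, Pinsker's inequality for two normal laws, integrated over a coupling, gives

$$
\mathrm{TV}(X+\sigma\eta,\,X'+\sigma\eta)\le W_2(X,X')/(2\sigma). \tag{2}
$$

## 3 Related Works

**For a Hessian bounded by a matrix,** the closest work is [9]. Our references to its statements concern the October 2021 preprint only. Its Theorem 4 has a convergence time proportional to $\operatorname{tr}H$, and its Theorem 3 asserts one proportional to $\operatorname{tr}H^2$. Huang et al. [11] extend the algorithm beyond log-concavity. Underdamped methods reach $\widetilde O((\operatorname{tr}H)^{1/3})$ queries in Wasserstein distance [15], and trace-dependent bounds are also available in KL divergence [18].

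The sufficiency of a bounded trace is therefore known. We prove that it is necessary. At fixed accuracy and fixed $\Lambda$, we also replace the powers of $\operatorname{tr}H$ by the optimal logarithms in (1).

**For well-conditioned targets,** that is, for $H=I$, OpenAI [17] showed that $d^{o(1)}$ queries suffice; see [10] for an extension. Their routine for Hessians of size $d^{-\alpha}$ uses $\operatorname{polylog}(d)\,d^{t}$ queries for any fixed $t>0$. For $\frac14\le\alpha<\frac12$, we show that the exact order is $\log^2d$.

Our algorithm has the same outer structure as theirs: a noisy conditional sampler drives the proximal sampler [4, 13], and the noise is then halved repeatedly. Our centering step, conditional sampler and weighted analysis are different. They draw on several earlier ideas:

- Picard iteration for Hamiltonian dynamics [3, 14];
- optimization of a randomly perturbed objective [1];
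- absorption of gradient noise by normal noise [6], which we prove by the Stein kernel method [2, 12].

**For lower bounds,** normal targets require $\Omega(\log d)$ queries [5]. For $H=I$, Zhou and Suzuki [19] prove a lower bound of $\exp(\Omega(\log^{1/3}d))$. On the way they obtain $\Omega(\log^2d)$ from a mixture of Gaussian fields, an energy test, and the rank of a Cauchy matrix.

Our Theorem 3 uses their method. What we add there is a bound in terms of $\lambda\sqrt k$ for $k$ eigenvalues of arbitrarily small size $\lambda$, which is the form needed for (1). Theorem 2 has a different mechanism. It embeds a nested-interval search, in the style of Nemirovski and Yudin [16], into a sampling problem whose mode is known.

## 4 The Sampling Algorithm

Let $\rho_1,\dots,\rho_n$ and $b_1,\dots,b_n$ be the Gauss–Legendre nodes and weights on $[0,1]$. The weights are positive and sum to one, and the rule is exact for polynomials of degree less than $2n$.

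Let $X\sim p_*$, and let $X_y$ have the conditional law of $X$ given $X+\sqrt h\,\eta=y$. Its density is proportional to $e^{-f}\mathcal N(\bar y,sI)$, where

$$
\bar y=\frac y{1+h},\qquad s=\frac h{1+h}.
$$

We approximate $X_y$ by a draw from the normal factor, corrected by an averaged gradient step:

$$
\mathrm{Step}(y,h)=\bar y+\sqrt s\,\xi-s\sum_{j=1}^n b_j\nabla f\Big(\bar y+\sqrt s\big(\rho_j\xi+\sqrt{1-\rho_j^2}\,\zeta\big)\Big). \tag{3}
$$

Each call makes $n$ queries and uses fresh $\xi,\zeta$.

> **Algorithm 1: Centered Sampler with Averaged Gradients**
>
> **Input:** step size $h$ and integers $n,J_0,J_1,J_2$. Put $h_i=2^{-i}h$.
>
> 1. *Centering.* Draw $\xi_0$ once and set $\mu=0$. Repeat $J_0$ times:
> $$\mu\leftarrow\mu-\frac{\mu+\nabla f(\mu+\xi_0)}{1+\Lambda}.$$
> In the remaining steps, replace $f(w)$ by $f(\mu+w)+\mu^\top w$.
> 2. *Mixing.* Draw $y\sim\mathcal N(0,(1+h)I)$. Repeat $J_1$ times: $y\leftarrow\mathrm{Step}(y,h)+\sqrt h\,\eta$.
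> 3. *Halving.* For $i=0,\dots,J_2-1$, set $y\leftarrow\frac12\big(y+\mathrm{Step}(y,h_i)+\sqrt{h_i}\,\eta\big)$.
> 4. With $h'=h_{J_2}$, **return** $\mu+y/(1+h')+\sqrt{h'/(1+h')}\,\xi$.

The replacement in Step 1 preserves A1 and translates the posterior by $-\mu$.

## 5 Upper Bound in the Smooth Convex Case

**Theorem 1.** *Assume A1 and let $0<\epsilon<1$. Put*

$$
h=\frac{\epsilon^2}{2500\Lambda^5},\qquad \ell=\log\frac{20(1+3B)}{\epsilon\sqrt h},\qquad n=\lceil5\ell\rceil,\qquad J_1=\lceil2\ell/h\rceil,\qquad J_2=\lceil3\ell\rceil,
$$

$$
J_0=\Big\lceil(1+\Lambda)\log\big(2+|\nabla f(0)|+\sqrt{L\operatorname{tr}H}\big)\Big\rceil .
$$

*Then the output of Algorithm 1 is within total variation distance $\epsilon$ of $p_*$. The number of gradient queries is at most*

$$
C\Lambda\log\big(2+|\nabla f(0)|+L\operatorname{tr}H\big)+\frac{C\Lambda^5}{\epsilon^2}\log^2\frac{\Lambda(2+B)}{\epsilon}.
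$$

The algorithm uses only these scalar summaries of $H$, and does not need its eigenvectors. The lemmas in this section and the next are proved in Section 7.

*Proof of Theorem 1.* After centering, the size of the gradient under the posterior is measured by

$$
G=\big(\mathbb E_{X\sim p_*}|\nabla f(X)+\mu|^2\big)^{1/2},\qquad G_*=\big(\mathbb E_{X\sim p_*}|\nabla f(X)+\mu|_*^2\big)^{1/2}.
$$

These are functions of $\mu$. The first lemma bounds them without reference to $\operatorname{tr}H$.

**Lemma 1 (For Centering).** *We have $\mathbb EG\le1+3B$ and $\mathbb EG_*\le5\Lambda^{5/2}$.*

Condition on $\mu$, and let $f$ and $p_*$ now denote the centered problem. The second lemma controls one call to (3). The unweighted gradient, which may be large, appears only with an exponentially small coefficient.

**Lemma 2 (For One Step).** *Assume A1 and $h\Lambda\le1$. For every $y$,*

$$
W_2\Big(\mathrm{Step}(y,h)+\sqrt{h/2}\,\eta,\;X_y+\sqrt{h/2}\,\eta\Big)\le h^2\|\nabla f(X_y)\|_*+2h^{5/2}\Lambda^2+2(4/5)^nh\,\|\nabla f(X_y)\| .
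$$

Let $p_h=p_**\mathcal N(0,hI)$. If $y\sim p_h$, then $X_y\sim p_*$. Hence the root mean square of the bound in Lemma 2 over $y\sim p_h$ is at most

$$
e(h)=h^2G_*+2h^{5/2}\Lambda^2+2(4/5)^nhG .
$$

*The mixing loop.* For fixed $\xi,\zeta$, the map $y\mapsto\mathrm{Step}(y,h)$ has Jacobian $(I-sM)/(1+h)$ with $0\preceq M\preceq H$, because the weights $b_j$ are positive and sum to one. It is therefore $(1+h)^{-1}$-Lipschitz. Let $y_j$ be the iterates, and put

$$
d_j=W_2(y_j,p_h),\qquad d'_{j+1}=W_2\big(\mathrm{Step}(y_j,h)+\sqrt{h/2}\,\eta,\;p_{h/2}\big).
$$

Comparing with a step started from $p_h$ gives

$$
d_{j+1}\le d'_{j+1}\le d_j/(1+h)+e(h).
$$

Proposition 2 gives $d_0\le G$. We iterate the recursion and apply (2) to the last half of the noise in the final iteration:

$$
\mathrm{TV}(y_{J_1},p_h)\le\frac{d'_{J_1}}{\sqrt{2h}}\le\frac{(1+h)^{-J_1}G+2e(h)/h}{\sqrt{2h}}. \tag{4}
$$

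*The halving loop.* If $y=X+\sqrt{h_i}\,\eta'$ with $X\sim p_*$, then

$$
\tfrac12\big(y+X+\sqrt{h_i}\,\eta\big)=X+\tfrac12\sqrt{h_i}\,(\eta+\eta')\sim p_{h_{i+1}}.
$$

Thus the update with $X_y$ in place of $\mathrm{Step}$ maps $p_{h_i}$ exactly to $p_{h_{i+1}}$. By Lemma 2, (2) and data processing, the actual update increases the total variation error by at most

$$
e(h_i)/\sqrt{2h_i}\le2^{-i/2}e(h)/\sqrt{2h}. \tag{5}
$$

*The output.* Step 4 replaces $X_y$ by a draw from $\mathcal N(\bar y,sI)$, at noise level $h'$. The Gaussian log-Sobolev inequality bounds their KL divergence by $\frac s2\|\nabla f(X_y)\|^2$. By Pinsker's inequality, the error averaged over $y\sim p_{h'}$ is at most $\frac12\sqrt{h'}\,G$.

The terms involving $e(h)$ in (4) and (5) sum to at most $4e(h)/h^{3/2}$. The total error, conditional on $\mu$, is therefore at most

$$
4\sqrt h\,G_*+8h\Lambda^2+\frac G{\sqrt h}\Big[(1+h)^{-J_1}+8(4/5)^n+2^{-J_2/2}\Big].
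$$

The bracket is at most $10e^{-\ell}$. Averaging over $\mu$ with Lemma 1 gives at most $0.4\epsilon+0.01\epsilon+0.5\epsilon<\epsilon$. The three loops make $J_0+n(J_1+J_2)$ queries, as claimed. ∎

## 6 Lower Bounds in the Smooth Convex Case

### 6.1 Lower Bound from the Trace

**Theorem 2.** *If $0\preceq H\preceq I$ and $\operatorname{tr}H\ge C$, then*

$$
N(H)\ge\frac{c\log\operatorname{tr}H}{\log(2/L)}-2 .
$$

**Corollary 1.** *Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $H_d=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Then*

$$
\sup_dN(H_d)<\infty\quad\Longleftrightarrow\quad\sum_i\lambda_i<\infty .
$$

*Proof.* If the sum is finite, apply Theorem 1 with $\Lambda=\max\{1,\sum_i\lambda_i\}$. Otherwise apply Theorem 2 to $H_d/\max\{1,\lambda_1\}$. ∎

**Consequence for the $\operatorname{tr}H^2$ bound.** Theorem 3 of [9] asserts a KL convergence time of $O((\operatorname{tr}H^2+f(0))/\epsilon)$ for positive $f$ satisfying A1. Its averaged distribution can be sampled by stopping at a random iteration. The theorem would therefore bound $N(H_d)$ for $\lambda_i=1/i$, contradicting Corollary 1. No other algorithm can achieve that rate either.

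The gap is in the proof of Lemma 6 of [9], which applies a one-dimensional inequality between mean and mode in $\mathbb R^d$. That lemma becomes true with the mean in place of the mode, since Proposition 1 and integration by parts give

$$
\mathbb E_{p_*}|\nabla f|^2\le\operatorname{tr}H^2+|\mathbb E_{p_*}w|^2 .
$$

The ridge separable conclusions of [9] have bounded trace and are consistent with Corollary 1.

*Proof of Theorem 2.* Choose coordinates with $H=\operatorname{diag}(L,H')$, and write $w=(u,v)\in\mathbb R\times\mathbb R^{d-1}$. Put $Q=\operatorname{tr}H'\ge\operatorname{tr}H-1$ and $q(v)=v^\top H'v$. The form $q$ vanishes at the mode but is of order $Q$ at a typical sample. We use it to switch on a hidden force in the direction $u$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac13,\infty)$. Fix a smooth $\psi_0$, compactly supported in $(-1,1)$, with $\psi_0(t)=t$ for $|t|\le\frac12$. For a sufficiently small universal $c_0\le\frac14$, define

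$$
r_l=(c_0L)^l\sqrt{Q/L},\qquad D=\max\{l\ge0:r_l\ge10\}.
$$

For signs $\sigma=(\sigma_0,\dots,\sigma_{D-1})$, set

$$
\theta_0=0,\qquad\theta_{l+1}=\theta_l+\sigma_lr_{l+1},\qquad\Gamma_l=(\theta_l-r_l,\theta_l+r_l).
$$

The two candidates for $\Gamma_{l+1}$ are disjoint, and both lie in the middle half of $\Gamma_l$. With $\kappa=1+L/2$, let

$$
\psi(u)=-\kappa\sum_{l<D}\sigma_lr_{l+1}r_l\,\psi_0\Big(\frac{u-\theta_l}{r_l}\Big),\qquad f_\sigma(w)=\tfrac14w^\top Hw+\chi\big(q(v)/Q\big)\psi(u).
$$

**Lemma 3.** *For $c_0$ small and $Q$ large, $f_\sigma\in\mathcal F(H)$, and its posterior gives probability at least $3/4$ to $\{u\in\Gamma_D\}$.*

**Lemma 4.** *Let $D\ge1$ and let $\sigma$ be uniformly random. An algorithm making $N$ queries to $f_\sigma$ outputs a point with $u\in\Gamma_D$ with probability at most $2(N+1)/D$.*

By Lemma 3, a valid sampler outputs such a point with probability at least $1/2$ for every $\sigma$. Lemma 4 then gives $N\ge D/4-1$, which is also trivially true if $D=0$. The theorem follows from

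$$
D\ge\frac{\log(\sqrt Q/10)}{\log(1/(c_0L))}-1 .\qquad∎
$$

### 6.2 Lower Bound from the Squared Eigenvalues

**Theorem 3.** *Suppose that $H$ has $k$ eigenvalues that are at least $\lambda$, where $\lambda\le1$. If $S=\lambda\sqrt k\ge C$, then*

$$
N(H)\ge10^{-4}\log^2S-1 .
$$

Together, the three theorems determine the complexity.

**Corollary 2.**

*(a) If $L\ge1/\Lambda$ and $L\operatorname{tr}H^3\le\Lambda^4$, then (1) holds with constants depending only on $\Lambda$.*

*(b) For fixed $\alpha$, $N(d^{-\alpha}I_d)$ is $O(1)$ if $\alpha\ge\frac12$, and is $\Theta(\log^2d)$ if $\frac14\le\alpha<\frac12$.*

*Proof.* Theorem 1 gives the upper bounds; in (b), take $\Lambda=1$ and note that $L\operatorname{tr}H=B^2=d^{1-2\alpha}$. Theorem 3 gives the lower bound in (b).

For the lower bound in (a), let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H/\Lambda$, so that $\Lambda^{-2}\le\lambda_1\le1$. Put $T=\sum_k\lambda_k$ and $S=\max_k\sqrt k\,\lambda_k$. Theorems 2 and 3 give

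$$
\log(2+T)+\log^2(2+S)\le C_\Lambda(1+N(H)).
$$

Use $\lambda_k^2\le S^2/k$ for $k\le\lceil T^2\rceil$, and $\lambda_k\le T/k$ for larger $k$. This gives

$$
\sum_k\lambda_k^2\le S^2\big(1+\log\lceil T^2\rceil\big)+1 .
$$

Since $(\log\log T)^2=O(\log T)$ for large $T$, we obtain $\log^2(2+\sum_k\lambda_k^2)\le C\log^2(2+S)+C\log(2+T)$. This completes the proof. ∎

*Proof of Theorem 3.* We follow the energy test method of [19]. It suffices to consider functions of the $k$ relevant coordinates. All limits below are as $S\to\infty$, uniformly over $k\ge S^2$.

Suppose $\tilde\varphi\in C^2(\mathbb R^k)$ vanishes near $0$ and has $\|\nabla^2\tilde\varphi\|_{\rm op}\le\lambda/3$. Then

$$
f(w)=\tfrac\lambda4|w|^2+\tilde\varphi\big(\sqrt{1+\lambda/2}\;w\big)
$$

belongs to $\mathcal F(\lambda I_k)$. In the variable $x=\sqrt{1+\lambda/2}\,w$, its posterior is $p_\varphi\propto e^{-\tilde\varphi}\gamma$. We choose $\tilde\varphi$ at random. Set

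$$
n=\lfloor10^{-4}\log^2S\rfloor,\qquad a=S^{1/4},\qquad u_i=e^{i/\sqrt n}\log S,\qquad\omega_{ij}=u_i+u_j\quad(1\le i,j\le n).
$$

For the $n^2$ ordered pairs $(i,j)$, let $\varphi_{ij}$ be independent smooth centered Gaussian fields with

$$
\mathbb E\,\varphi_{ij}(x)\varphi_{ij}(x')=a^2\exp\big(-\omega_{ij}|x-x'|^2/k\big).
$$

Put $\varphi=\sum_{i,j}\varphi_{ij}$ and $\tilde\varphi(x)=\chi_1(|x|/\sqrt k)\varphi(x)$. Here $\chi_1$ is a fixed smooth cutoff that equals $1$ on $[\frac12,\frac32]$ and is supported in $[\frac14,2]$. Define the test set

$$
\mathcal T=\Big\{x:\sum_{i,j}\big(\varphi_{ij}(x)+a^2\big)^2\le a^3\Big\}.
$$

**Lemma 5 (For the Target).** *With probability $1-o(1)$, $\|\nabla^2\tilde\varphi\|_{\rm op}\le\lambda/3$ everywhere. Moreover, $\mathbb E\,p_\varphi(\mathcal T)=1-o(1)$.*

**Lemma 6 (For the Algorithm).** *Let $X$ be the output of any algorithm making $N$ queries to $(\varphi,\nabla\varphi)$. There are random $n\times n$ matrices $R,E$ with*

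$$
\varphi_{ij}(X)=\omega_{ij}R_{ij}+E_{ij},\qquad\operatorname{rank}R\le N,\qquad\mathbb E\|E\|_{S_2}^2\le a^2(N^2+n^2).
$$

**Lemma 7.** *For large $S$, the Cauchy matrix $K=(1/\omega_{ij})$ has smallest eigenvalue at least $S^{-0.11}$.*

Consider a sampler with $N<n$ queries, extended arbitrarily to inadmissible functions with the same budget. A query to $\varphi$ answers a query to $f$, so Lemma 6 applies.

Suppose that $X\in\mathcal T$ and $\|E\|_{S_2}^2\le a^3$. Since $\omega_{ij}\ge1$, we then have $\|R+a^2K\|_{S_2}\le2a^{3/2}$. The matrix $R$ is singular, so the smallest eigenvalue of $K$ is at most $2a^{-1/2}=2S^{-1/8}$. This contradicts Lemma 7 for large $S$. Therefore

$$
\mathbb P(X\in\mathcal T)\le\mathbb P\big(\|E\|_{S_2}^2>a^3\big)\le2n^2/a=o(1).
$$

By Lemma 5, some admissible realization of the fields gives the sampler total variation error $1-o(1)$. Hence $N(H)\ge n$. ∎

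## 7 Proofs of the Supporting Lemmas

### 7.1 Proofs of Lemmas for the Upper Bound

#### 7.1.1 Proof of Lemma 1

Convexity gives monotonicity of $\nabla f$ in the Euclidean inner product, but not in the one weighted by $H$. We first show that enough of it survives a truncated weighting.

Let $A=\min(H,I)$, defined spectrally, and $|u|_A^2=u^\top Au$. Then $A\preceq H\preceq\Lambda A$. For $0\preceq M\preceq H$ and $v=u-Au$,

$$
\langle Au,Mu\rangle=\langle u,Mu\rangle-\langle v,Mu\rangle\ge-\tfrac14\langle v,Mv\rangle\ge-\tfrac14\langle v,Hv\rangle\ge-\tfrac14|u|_A^2 .
$$

The last step uses $\lambda(1-\lambda)_+^2\le\min(\lambda,1)$. Thus

$$
\langle u,(I+M)u\rangle\ge|u|^2,\qquad\langle Au,(I+M)u\rangle\ge\tfrac34|u|_A^2. \tag{6}
$$

Let $\mu^\circ$ and $\bar\mu$ be the unique solutions of

$$
\mu^\circ+\nabla f(\mu^\circ+\xi_0)=0,\qquad\bar\mu+\mathbb E\nabla f(\bar\mu+\xi)=0 .
$$

Strong convexity gives $|\mu^\circ|\le|\nabla f(\xi_0)|\le|\nabla f(0)|+|\xi_0|_*$, and $\|\xi_0\|_*^2=L\operatorname{tr}H$. Each centering iteration multiplies the distance to $\mu^\circ$ by at most $1-1/(1+\Lambda)$. By the choice of $J_0$,

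$$
\|\mu-\mu^\circ\|\le1,\qquad\|\mu-\mu^\circ\|_*\le\Lambda .
$$

Put $r(x)=\bar\mu+\nabla f(\bar\mu+x)$. The vector $r(\xi)$ is centered, so Proposition 1 gives $\|r(\xi)\|\le B$ and $\|r(\xi)\|_*\le\Lambda^2$. Take the process of Proposition 2 with $F=f$. For matrices $M,M_t$ between $0$ and $H$,

$$
(I+M)(\mu^\circ-\bar\mu)=-r(\xi_0),\qquad\dot\Delta_t=-(I+M_t)(\Delta_t-\bar\mu)-r(\zeta_t).
$$

Apply (6) and Cauchy–Schwarz to both equations. For the second, use that $\mathbb E|\Delta_t-\bar\mu|^2$ and $\mathbb E|\Delta_t-\bar\mu|_A^2$ are constant in $t$. We find that each of $V=\mu^\circ-\bar\mu$ and $V=\Delta_0-\bar\mu$ satisfies

$$
\|V\|\le B,\qquad\|V\|_*\le\sqrt{L\Lambda}\,\|V\|_A\le\tfrac43\sqrt{L\Lambda}\,\|r(\xi)\|_A\le\tfrac43\sqrt\Lambda\,\|r(\xi)\|_*\le\tfrac43\Lambda^{5/2}.
$$

The posterior mean is $\bar w=\mathbb E\Delta_0$. Hence

$$
\|\mu-\bar w\|\le1+2B,\qquad\|\mu-\bar w\|_*\le\Lambda+\tfrac83\Lambda^{5/2}.
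$$

Integration by parts gives $\mathbb E_{p_*}\nabla f=-\bar w$. Proposition 1 then yields $G\le B+|\mu-\bar w|$ and $G_*\le\Lambda^2+|\mu-\bar w|_*$. Taking expectations proves the lemma. ∎

#### 7.1.2 Proof of Lemma 2

We begin with a standard Stein kernel estimate [2, 12], in the form we need.

**Lemma 8.** *Let $\omega$ be standard normal in any dimension. Let $V$ be a $C^1$ map into $\mathbb R^d$ with $\mathbb EV(\omega)=0$ and $\|DV\|_{S_4}\le b$ everywhere. Then*

$$
W_2(V(\omega)+\sigma\eta,\;\sigma\eta)\le b^2/(2\sigma).
$$

*Proof.* Let $\omega_r=r\omega+\sqrt{1-r^2}\,\omega'$, where $\omega'$ is an independent copy of $\omega$. Define

$$
\tau=\Big(\int_0^1\mathbb E[DV(\omega_r)\mid\omega]\,dr\Big)DV(\omega)^\top .
$$

Hölder's inequality gives $\|\tau\|_{S_2}\le b^2$. Put $X_t=tV(\omega)+\sigma\eta$, and let $\phi$ be a smooth compactly supported vector field. The Gaussian covariance identity in $\omega$, followed by integration by parts in $\eta$, gives

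$$
\mathbb E\langle V,\phi(X_t)\rangle=t\,\mathbb E\sum_{i,j}\tau_{ij}\partial_j\phi_i(X_t)=\frac t\sigma\,\mathbb E\langle\tau\eta,\phi(X_t)\rangle .
$$

Hence $\|\mathbb E[V\mid X_t]\|\le tb^2/\sigma$. The laws of $X_t$ solve the continuity equation with velocity $\mathbb E[V\mid X_t]$. The distance $W_2(X_0,X_1)$ is at most the time integral of the $L^2$ norm of this velocity [7, Theorem 8.3.1], which is at most $b^2/(2\sigma)$. ∎

*Proof of Lemma 2.* Put $F(z)=f(\bar y+\sqrt s\,z)$ and $\nu\propto e^{-F}\gamma$, so that $X_y=\bar y+\sqrt sZ$ with $Z\sim\nu$. Write $g=\|\nabla f(X_y)\|$ and $g_*=\|\nabla f(X_y)\|_*$. Proposition 1 and $s\Lambda\le1$ give

$$
|\nabla F(z)-\nabla F(z')|\le s|z-z'|_*\le|z-z'|. \tag{7}
$$

Couple $Z$ with $\zeta$ as in Proposition 2, independently of $\xi$. Then

$$
\|Z-\zeta\|_*\le\|\nabla F(Z)\|_*=\sqrt s\,g_*,\qquad\|\nabla F(\zeta)\|\le\|\nabla F(Z)\|+\|Z-\zeta\|\le2\sqrt s\,g. \tag{8}
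$$

For a probability measure $\pi$ on $[0,1]$, define

$$
V_\pi=\int\nabla F\big(\rho\xi+\sqrt{1-\rho^2}\,\zeta\big)\,\pi(d\rho).
$$

Let $\pi_0$ be Lebesgue measure and let $\pi_n=\sum_jb_j\delta_{\rho_j}$. Then $\mathrm{Step}(y,h)=\bar y+\sqrt s\,(\xi-V_{\pi_n})$.

*Comparison with an exact sample.* Solve $\ddot z=-z-\nabla F(z)$ with $z_0=Z$ and $\dot z_0=\xi$. This Hamiltonian flow preserves $\nu\otimes\gamma$, so $z_t\sim\nu$ for all $t$. Variation of constants gives

$$
z_t=Z\cos t+\xi\sin t-\int_0^t\sin(t-t')\,\nabla F(z_{t'})\,dt'. \tag{9}
$$

For $0\le t\le\pi/2$, it follows from (8) that

$$
\|z_t-\zeta\cos t-\xi\sin t\|_*\le\big(\cos t+(1-\cos t)\big)\sqrt s\,g_*=\sqrt s\,g_* .
$$

Evaluate (9) at $t=\pi/2$, apply (7), and substitute $\rho=\sin t'$. This gives

$$
W_2(Z,\;\xi-V_{\pi_0})\le s^{3/2}g_*. \tag{10}
$$

*Removal of fluctuations.* Write $\eta/\sqrt2=(\eta_1+\eta_2)/2$ with independent standard normal $\eta_1,\eta_2$. Put $\theta=\sqrt{4/5}$ and $\xi_1=\theta(\xi+\eta_1/2)$. Then $\xi=\theta\xi_1+\sqrt{1-\theta^2}\,\xi_2$, where $\xi_1,\xi_2,\zeta,\eta_2$ are independent and standard normal.

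Given $\xi_1$, the Jacobian of $V_\pi$ in $(\xi_2,\zeta)$ is an average of matrices of the form

$$
\nabla^2F(\cdot)\,\big[\rho\sqrt{1-\theta^2}\,I,\ \sqrt{1-\rho^2}\,I\big].
$$

Its $S_4$ norm is therefore at most $s\Lambda$. Apply Lemma 8 conditionally on $\xi_1$, with $\sigma=\frac12$. For $\pi=\pi_0$ and $\pi=\pi_n$ we obtain

$$
W_2\Big(\xi-V_\pi+\frac\eta{\sqrt2},\ \ \frac{\xi_1}\theta-\mathbb E[V_\pi\mid\xi_1]+\frac{\eta_2}2\Big)\le s^2\Lambda^2. \tag{11}
$$

*Quadrature.* Expand $\nabla F=\sum_{l\ge0}F_l$ by Hermite degree in $L^2(\gamma)$. Mehler's formula gives

$$
\mathbb E[V_\pi\mid\xi_1]=\sum_{l\ge0}\theta^l\Big(\int\rho^l\,\pi(d\rho)\Big)F_l(\xi_1).
$$

The moments of $\pi_0$ and $\pi_n$ agree for $l<2n$, and all moments lie in $[0,1]$. By orthogonality and (8),

$$
\big\|\mathbb E[V_{\pi_0}-V_{\pi_n}\mid\xi_1]\big\|\le\theta^{2n}\|\nabla F(\zeta)\|\le2(4/5)^n\sqrt s\,g. \tag{12}
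$$

Add (10), two copies of (11), and (12), and multiply by $\sqrt s$. This gives the bound $s^2g_*+2s^{5/2}\Lambda^2+2(4/5)^nsg$ with added noise of variance $s/2$. Since $s\le h$, and further independent noise cannot increase $W_2$, the lemma follows. ∎

### 7.2 Proofs of Lemmas for the Lower Bounds

#### 7.2.1 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* The $l$-th summand of $\psi$ is supported in $\Gamma_l$ and is affine on $\Gamma_{l+1}$. At each point, therefore, at most one summand has a nonzero second derivative. The bounds on the summands and on their first derivatives form geometric series. Hence

$$
|\psi|\le Cc_0Q,\qquad|\psi'|\le Cc_0\sqrt{LQ},\qquad|\psi''|\le Cc_0L .
$$

The derivatives of $\chi(q(v)/Q)$ vanish unless $q(v)\le Q/3$. By Cauchy–Schwarz for the form $q$, its first and second derivatives in a direction $v'$ are bounded by $C\sqrt{q(v')/Q}$ and $Cq(v')/Q$, respectively.

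The second derivative of $\chi\psi$ in a direction $w'=(u',v')$ is thus bounded in absolute value by

$$
Cc_0\big(Lu'^2+q(v')\big)\le\tfrac12w'^\top Hw'
$$

for small $c_0$. This proves A1. Assumption A2 holds because the cutoff vanishes near $v=0$.

Let $\lambda_i\le1$ be the eigenvalues of $H'$. Under $\mathcal N(0,(I+H/2)^{-1})$, the variable $q$ is a sum of independent squared standard normals with weights in $[2\lambda_i/3,\lambda_i]$. Consequently $\mathbb Ee^{-tq}\le\exp(-2tQ/3+t^2Q)$ for $t\ge0$. Taking $t=1/6$ gives $\mathbb P(q<Q/3)\le e^{-Q/36}$.

The posterior has density at most $e^{2\sup|\psi|}$ relative to this normal law. For small $c_0$, it therefore gives probability at most $e^{-Q/72}$ to $\{q<Q/3\}$.

Conditional on $q\ge Q/3$, the coordinate $u$ has potential $\kappa u^2/2+\psi(u)$, which is $1$-strongly convex. Its minimizer is $\theta_D$, because

$$
\psi'(\theta_D)=-\kappa\sum_{l<D}\sigma_lr_{l+1}=-\kappa\theta_D .
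$$

Integration by parts bounds the conditional mean of $(u-\theta_D)^2$ by $1$. Since $r_D\ge10$, the posterior probability of $u\notin\Gamma_D$ is at most $0.01+e^{-Q/72}\le1/4$. ∎

*Proof of Lemma 4.* Strengthen the oracle so that a query with first coordinate $u$ reveals $\sigma_l$ for every $l<D$ with $u\in\Gamma_l$. These signs determine $f_\sigma$ near the query, since all other summands of $\psi$ vanish there.

The intervals are nested, and $\Gamma_l$ depends only on $\sigma_0,\dots,\sigma_{l-1}$. Thus the signs are revealed in order, and the unrevealed signs remain independent and uniform.

The two candidates for $\Gamma_{l+1}$ are disjoint. After a query reveals a new sign, it therefore reveals the next one with probability at most $1/2$. So each query reveals at most two new signs in expectation.

Treat the output as query number $N+1$. If it lies in $\Gamma_D$, all $D$ signs have been revealed. Markov's inequality completes the proof. ∎

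#### 7.2.2 Proofs of Lemmas 5, 6 and 7

*Proof of Lemma 5.* We have $2\log S\le\omega_{ij}\le\Omega:=2S^{1/100}\log S$. Put $\Phi(x)=\varphi(\sqrt k\,x)$. For $r\in\{0,1,2\}$, consider the Gaussian process $\partial_v^r\Phi(x)$, indexed by $|x|\le2$ and $|v|=1$.

The kernel $e^{-\omega|x-x'|^2}$ is the characteristic function of $\mathcal N(0,2\omega I)$ evaluated at $x-x'$. Differentiating this representation and using normal moments of order at most six gives

$$
\mathbb E\big(\partial_v^r\Phi(x)-\partial_{v'}^r\Phi(x')\big)^2\le Ca^2n^2\Omega^3\big(|x-x'|^2+|v-v'|^2\big).
$$

The pointwise variances are also at most $Ca^2n^2\Omega^3$. The Sudakov–Fernique inequality [8, Theorem 7.2.11] compares this process with a linear process in $(x,v)$. Together with symmetry, it yields

$$
\mathbb E\sup_{x,v}|\partial_v^r\Phi(x)|\le Can\Omega^{3/2}\sqrt k=o(\sqrt{Sk}).
$$

By Markov's inequality and the product rule, with probability $1-o(1)$ we have everywhere

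$$
|\tilde\varphi|\le\sqrt{Sk}\le k^{3/4},\qquad\|\nabla^2\tilde\varphi\|_{\rm op}\le\sqrt{S/k}=\lambda/\sqrt S\le\lambda/3. \tag{13}
$$

This proves the first assertion.

Let $\Sigma=\{x:\frac12\le|x|/\sqrt k\le\frac32\}$. Since $\gamma(\Sigma^c)\le2e^{-ck}$, the event (13) implies $p_\varphi(\Sigma^c)=o(1)$. Put

$$
\gamma'=\gamma(\cdot\mid\Sigma),\qquad\mathcal L(x)=\exp\big(-\varphi(x)-n^2a^2/2\big),\qquad Z=\int\mathcal L\,d\gamma' .
$$

Then $\mathbb EZ=1$ and

$$
\mathbb EZ^2=\iint\exp\big(\operatorname{Cov}(\varphi(x),\varphi(x'))\big)\,\gamma'(dx)\,\gamma'(dx').
$$

When $|x-x'|^2\ge k$, the covariance is at most $n^2a^2S^{-2}=o(1)$. The remaining pairs have probability at most $Ce^{-ck}$ and covariance at most $n^2a^2=o(k)$. Hence $\mathbb E(Z-1)^2=o(1)$.

Since $p_\varphi(\mathcal T\mid\Sigma)=Z^{-1}\int_{\mathcal T}\mathcal L\,d\gamma'$, this probability differs from $\int_{\mathcal T}\mathcal L\,d\gamma'$ by at most $|Z-1|$. For fixed $x$, reweighting the fields by $\mathcal L(x)$ makes the values $\varphi_{ij}(x)$ independent with law $\mathcal N(-a^2,a^2)$. Markov's inequality therefore gives

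$$
\mathbb E\int_{\mathcal T}\mathcal L\,d\gamma'\ge1-n^2/a=1-o(1).\qquad∎
$$

*Proof of Lemma 6.* Write $\varphi_{ij}(x)=W(e_{ij}(x))$, where $W$ is an isonormal Gaussian process on a separable Hilbert space and the smooth maps $e_{ij}$ reproduce the covariances. For each $x$, the vectors $e_{ij}(x)$ are orthogonal and have length $a$. Put $e=\sum_{i,j}e_{ij}$.

Fix the internal randomness of the algorithm, and call its queries $x_1,\dots,x_N$. Define

$$
\mathcal D_t=\operatorname{span}\{\partial_le(x_s):s\le t,\ l\le k\},\qquad\mathcal V_t=\mathcal D_t+\operatorname{span}\{e(x_s):s\le t\}.
$$

The first $t$ answers reveal exactly the restriction of $W$ to $\mathcal V_t$. Let $m_t\in\mathcal V_t$ represent this linear functional.

The point $x_{t+1}$ is determined by these answers. Gaussian conditioning and induction therefore show that, given the answers, $W$ remains isonormal on $\mathcal V_t^\perp$. In particular, $m_{t+1}-m_t$ is conditionally standard normal in $\mathcal V_{t+1}\ominus\mathcal V_t$.

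Let $\Pi_t$ be the orthogonal projection onto $\mathcal V_t\ominus\mathcal D_t$, which has dimension at most $t$. We have

$$
|\Pi_{t+1}m_t|=\operatorname{dist}(m_t,\mathcal D_{t+1})\le\operatorname{dist}(m_t,\mathcal D_t)=|\Pi_tm_t| .
$$

The projection $\Pi_{t+1}$ is determined by the first $t$ answers, so

$$
\mathbb E|\Pi_{t+1}m_{t+1}|^2\le\mathbb E|\Pi_tm_t|^2+t+1 .
$$

It follows that $\mathbb E|\Pi_Nm_N|^2\le N^2$.

Now set

$$
E_{ij}=\langle\Pi_Nm_N,e_{ij}(X)\rangle+\big(\varphi_{ij}(X)-\langle m_N,e_{ij}(X)\rangle\big).
$$

By Bessel's inequality, the squares of the first terms sum to at most $a^2|\Pi_Nm_N|^2$. Given all answers, each second term is centered and has variance at most $a^2$. This proves the bound on $E$.

What remains of $\varphi_{ij}(X)$ is its pairing with $m_N-\Pi_Nm_N\in\mathcal D_N$. Write this vector as $\sum_t\partial_{v_t}e(x_t)$ with $v_t\in\mathbb R^k$. Differentiating the covariance gives

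$$
\langle m_N-\Pi_Nm_N,e_{ij}(X)\rangle=\omega_{ij}\sum_{t=1}^N\frac{2a^2}k\langle v_t,X-x_t\rangle\,e^{-u_i|X-x_t|^2/k}\,e^{-u_j|X-x_t|^2/k}.
$$

The sum defines $R_{ij}$, and each summand is a matrix of rank at most one. ∎

*Proof of Lemma 7.* The matrix $K$ is positive definite, being the Gram matrix of the functions $e^{-u_it}$ on $(0,\infty)$. Cauchy's determinant formula gives

$$
(K^{-1})_{ii}=2u_i\prod_{j\ne i}\Big(\frac{u_i+u_j}{u_i-u_j}\Big)^2=2u_i\prod_{j\ne i}\coth^2\frac{|i-j|}{2\sqrt n}.
$$

The logarithm of the product is at most

$$
4\sum_{l\ge1}\log\coth\frac l{2\sqrt n}\le8\sqrt n\int_0^\infty\log\coth t\,dt=\pi^2\sqrt n .
$$

Since $\sqrt n\le(\log S)/100$ and $1+\pi^2<11$, for large $S$ we have

$$
\|K^{-1}\|_{\rm op}\le\operatorname{tr}K^{-1}\le2n(\log S)\,e^{(1+\pi^2)\sqrt n}\le S^{0.11}.\qquad∎
$$

## 8 Conclusion

For a normal prior and a smooth convex negative log-likelihood, dimension independent sampling is possible exactly when the Hessian bound is trace class. When $\|H\|$ and $\operatorname{tr}H^3$ are of constant order, formula (1) gives the optimal cost for each individual $H$, up to constants.

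Two matters remain open. We have not optimized the dependence of Theorem 1 on $\Lambda$ and $\epsilon$. We also do not know the complexity for $\lambda_i=i^{-\alpha}$ with $\alpha\le1/3$. Formula (1) cannot hold for all $H$, since the case $H=I$ is super-polylogarithmic [19]. It would be interesting to know whether each higher trace of $H$ contributes its own power of a logarithm.

## References

1. J. Bardsley, A. Solonen, H. Haario and M. Laine. Randomize-then-optimize: a method for sampling from posterior distributions in nonlinear inverse problems. *SIAM J. Sci. Comput.*, 2014.
2. S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 2009.
3. F. Chen, S. Chewi, J. Lu and M. S. Zhang. Smoothed Picard Hamiltonian Monte Carlo. Preprint, 2026.
4. Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
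5. S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
6. A. Das, D. Nagaraj and A. Raj. Utilising the CLT structure in stochastic gradient based sampling: improved analysis and faster algorithms. *COLT*, 2023.
7. L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
8. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
9. Y. Freund, Y.-A. Ma and T. Zhang. When is the convergence time of Langevin algorithms dimension independent? A composite optimization viewpoint. arXiv:2110.01827, October 2021. A later version appeared in *JMLR* 23(214), 2022.
10. W. Guo, B. Yuan, Y. He, J. Liang, M. Tao and Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.
11. X. Huang, H. Dong, D. Zou and T. Zhang. An improved analysis of Langevin algorithms with prior diffusion for non-log-concave sampling. arXiv:2403.06183, 2024.
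12. M. Ledoux, I. Nourdin and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.*, 2015.
13. Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
14. Y. T. Lee, Z. Song and S. Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. Preprint, 2018.
15. Y. Liu, C. Fang and T. Zhang. Double randomized underdamped Langevin with dimension-independent convergence guarantee. *NeurIPS*, 2023.
16. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
17. OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
18. S. Zhang, Q. Di, X. Li and Q. Gu. Dimension-independent convergence of underdamped Langevin Monte Carlo in KL divergence. arXiv:2603.02429, 2026.
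19. H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.
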